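# Exact Meritocratic Fairness for Infinite and Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear bandit algorithms that never give a worse option a better chance of selection. Joseph, Kearns, Morgenstern, Neel and Roth showed that this requirement can rule out learning, even on a circle, when chances are conditioned on the learner's observations. We show that for unconditional chances it can be met *exactly*, in every round and with no failure probability. The regret is $\tilde O(\sqrt T)$ on spheres and arbitrary convex bodies, with no gap assumption. The same algorithm keeps its conditional chances within total variation $\epsilon$ of fairness at regret $\tilde O(\sqrt T/\epsilon)$, which is optimal in $T$ and $\epsilon$. On $k$-point sets, the price of exactness is $\sqrt k$. We also determine, up to logarithms, the minimax regret of the approximate requirement alone.

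## 1 Introduction

A lender or employer who learns from past decisions might promise that a more qualified applicant will always have at least as good a chance as a less qualified one. Joseph et al. [11] formalized this promise for bandit problems. Joseph et al. [12] carried it to linear rewards with large or infinite pools of applicants.

Their results suggest that large pools are a serious obstacle. With $k$ applicants per round in $d$ dimensions, their regret is $\tilde O(dk\sqrt T)$. On convex bodies they need a gap between the two best extreme points, and on the circle every fair algorithm has linear regret. The cause is chaining. Options that the data cannot order must be treated equally, and these equalities spread through the whole set.

Chaining needs fairness to be both exact and *ex post*, meaning conditional on the noise that the learner has seen. There are two ways to keep half of this requirement. We can ask for exact fairness *ex ante*, where an applicant's chance includes the randomness of earlier observations. We can also ask for $\epsilon$-approximate fairness ex post, a notion that [12] introduced to allow for imperfect samplers.

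Our main result, in Section 3, is that one algorithm achieves both with $\sqrt T$ regret. Section 4 gives the optimal rate for the approximate requirement alone. Sections 5 and 6 give lower bounds. In the summary below, $\lambda$ is the conditioning parameter of [12], and lower bounds are capped at $T$.

| Choice sets | Fairness | Upper bound | Lower bound |
|---|---|---|---|
| Convex bodies, sphere | Exact ex post [12] | Needs a gap | $\Omega(T)$ |
| Convex bodies, sphere | **Exact ex ante and $\epsilon$ ex post** | $\tilde O(d^{11/2}\sqrt T/(\lambda\epsilon))$ | $\Omega(d^{3/2}\sqrt T/\epsilon)$ |
| Convex bodies, sphere | $\epsilon$ ex post | $\tilde O(d^{3/2}\sqrt T/\epsilon)$ | $\Omega(d^{3/2}\sqrt T/\epsilon)$ |
| $k$ points | Exact ex post [12] | $\tilde O(dk\sqrt T)$ | |
| $k$ points | **Exact ex ante** | $\tilde O(d^{7/2}\sqrt{kT}/\lambda)$ | $\Omega(\sqrt{kT})$ |
| $k\ge1/\epsilon$ points | $\epsilon$ ex post | $\tilde O(\ln k\,\sqrt{dT}/\epsilon)$ | $\Omega(\ln(1+\epsilon k)\sqrt{dT}/\epsilon)$ |

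### 1.1 Related Work and Discussion of the Fairness Definitions

The closest work is [12]. We know of no later gap-free guarantee for weakly meritocratic learning on infinite sets. Zhang and Wang [16] use chaining to obtain sharp rates for finitely many arms with i.i.d. contexts and a margin condition. Wang et al. [15] make exposure approach a fixed function of merit, and bound the cumulative deviation from it. Zhao et al. [17] learn a Gibbs policy at a fixed temperature. In contrast to the last two papers, we constrain every round and measure regret against the best option.

Ex ante fairness is weaker than the definition of [12] in that it averages over past noise, so our results do not contradict theirs. It is stronger in that it permits no failure probability. Pairing an exact ex ante guarantee with an approximate ex post one follows the "best of both worlds" approach in fair division [9].

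Dughmi et al. [8] sample exactly from exponential weights using Bernoulli factories. They need finitely many options and an unbounded number of samples on demand. Our learner has only $t-1$ observations in round $t$, each of which had to be collected fairly and cheaply.

We borrow several tools:

- Taylor debiasing with independent sample splits, in the form of Koltchinskii and Li [14];
- the Poisson estimator of an exponential [4];
- the spectrum of the Bernstein–Durrmeyer operator [7];
- layered estimation [3, 5], and Assouad's method for adaptive designs [2].

Our low-probability repair branch resembles the mixing step of Hartline and Lucier [10]. They overwhelm small errors with a strictly monotone rule. Here ties impose equalities, so the errors must be cancelled exactly.

## 2 Model

Fix a horizon $T\ge2$ and an unknown $\beta\in\mathbb R^d$ with $\|\beta\|\le1$. The choice sets $C_1,\dots,C_T$ lie in the unit ball, are fixed in advance, and are revealed one at a time. In round $t$ the learner picks $x_t\in C_t$ and sees $y_t\in[-1,1]$, whose mean given $x_t$ and the past is $\langle\beta,x_t\rangle$.

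We treat two cases, and attach two parameters to each.

- **Finite case.** Each $|C_t|\le k$. Put $H=\ln(ek)$ and $\Gamma=\sqrt k$.
- **Infinite case.** Each $C_t$ is a convex body, or is the unit sphere with $d\geq 2$. Put $H=d\ln(3T)$ and $\Gamma=3d$.

Let $\mu_t$ be the uniform distribution on $C_t$. All densities are relative to $\mu_t$. Let $\Sigma_t=\mathbb E_{\mu_t}[xx^\top]$. For $v\in\mathbb R^d$, suppressing $t$, define the gap function and the Gibbs density by
$$\Delta_v(x)=\max_{z\in C_t}\langle v,z-x\rangle,\qquad G_v(x)=\frac{e^{\langle v,x\rangle}}{\int e^{\langle v,z\rangle}d\mu_t(z)}.$$

**Regret.** The regret is $R(T)=\mathbb E\sum_t\Delta_\beta(x_t)$.

**Fairness.** Following [12], a distribution on $C_t$ is *fair* for $\beta$ if it has a density $f$ with $f(x)\ge f(x')$ whenever $\langle\beta,x\rangle\ge\langle\beta,x'\rangle$. A mixture of such a distribution with a point mass at a unique best option is also fair. In particular, $G_{\eta\beta}$ is fair for every $\eta\ge0$.

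**Definition 1 (Ex ante fairness).** An algorithm is *ex ante fair* if, on every instance and in every round $t$, the unconditional distribution of $x_t$ is fair.

**Definition 2 (Approximate fairness [12]).** Let $\pi_t$ be the distribution of $x_t$ given the past. An algorithm is *$(\epsilon,\delta)$-fair* if, on every instance, with probability at least $1-\delta$ every $\pi_t$ is within total variation distance $\epsilon$ of a fair distribution.

*Remark 1.* The past here includes the algorithm's earlier coin tosses. Fair distributions form a convex set. By Doob's maximal inequality, running with $(\epsilon/2,\epsilon\delta/2)$ therefore gives $(\epsilon,\delta)$-fairness conditional on the observed history alone.

## 3 Exact Fairness: Debiased Gibbs Sampling

**Theorem 1.** Let $\epsilon,\delta\in(0,1]$, and suppose $\Sigma_t\succeq\lambda I$ for all $t$, for a known $\lambda>0$. The algorithm ExactGibbs is both ex ante fair and $(\epsilon,\delta)$-fair. With $L=\Theta(H+d\ln(3T)+\ln(1/\delta))$, its regret is
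$$R(T)=O\left(\frac{\Gamma HL^2d^{3/2}\sqrt{T\ln T}}{\lambda\epsilon}\right).$$
This is $\tilde O(d^{11/2}\sqrt T/(\lambda\epsilon))$ in the infinite case and $\tilde O(d^{7/2}\sqrt{kT}/(\lambda\epsilon))$ in the finite case.

On the circle $\lambda=1/2$, so the regret is $\tilde O(\sqrt T/\epsilon)$. We outline the argument here. Pseudocode and complete proofs of all results are in the appendix.

The Gibbs density at an estimate of $\beta$ is a biased estimate of the true Gibbs density, and the bias can differ between equally good options. The algorithm first removes most of this bias by a high-order Taylor correction, built from independent data streams. The remaining unfairness is exponentially small for every parameter value.

To cancel the remainder, the algorithm enters a *repair branch* at the outset with probability $1/T$. There it plays almost uniformly for all $T$ rounds. It uses the resulting data to simulate the other branch, and tilts its own play by an unbiased estimate of that branch's unfairness, with the opposite sign.

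The tilted play must be a probability distribution on every possible history. So the estimate must be small *surely*, whereas we know only that its mean is small. Lemma 5 closes this gap: if a bounded statistic of coin flips has a tiny mean for all biases, then its symmetrization over twice as many flips is tiny on every outcome.

*Remark 2.* For one fixed convex body, no assumption on $\lambda$ is needed. Replace $x$ by $\Sigma^{-1/2}x/\Gamma$ and $y$ by $y/\Gamma$. By Lemma 1 this is a valid instance, with parameter $\Sigma^{1/2}\beta$ and $\lambda=\Gamma^{-2}$. The regret is therefore $\mathrm{poly}(d)\cdot\tilde O(\sqrt T/\epsilon)$, uniformly over all bodies.

*Remark 3.* We do not claim that the dependence on $d$ and $\lambda$ in Theorem 1 is optimal, or that ExactGibbs is computationally efficient.

## 4 Approximate Fairness: The Optimal Rate

If only Definition 2 is required, $\lambda$ disappears and the rate becomes sharp in all parameters.

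**Theorem 2.** Let $\epsilon,\delta\in(0,1]$ and $\ell=\ln(2T/\delta)$. The algorithm LayerGibbs is $(\epsilon,\delta)$-fair and has regret
$$R(T)=O\left((H+\ell)\,\ell^{3/2}\sqrt{dT}/\epsilon\right).$$

The algorithm spends part of its tolerance on unrestricted exploration. This determines the true Gibbs density up to a constant factor, outside a negligible set. It then samples from that rough density to obtain an independent, finer estimate. The finer estimate need only be accurate on a typical option, so it avoids the factor $\sqrt d$ of a confidence ellipsoid.

## 5 Lower Bound on the Ball and Sphere

**Theorem 3.** Let $d\ge2$, $0<\epsilon\le1/20$ and $\delta\le1/10$. Let every $C_t$ be the unit ball, or let every $C_t$ be the unit sphere. For every $(\epsilon,\delta)$-fair algorithm there is an instance with
$$R(T)=\Omega\left(\min\{T,\ d^{3/2}\sqrt T/\epsilon\}\right).$$

Thus Theorem 1 is optimal in $T$ and $\epsilon$, and Theorem 2 is also optimal in $d$, up to logarithms. Unconstrained learners achieve $\tilde O(d\sqrt T)$ [6], so even a constant tolerance has a price. Letting $\epsilon\to0$ gives a minimax form of the circle impossibility of [12].

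The proof is a quantitative form of chaining. A distribution that is nearly fair for two parameters is nearly invariant under two reflections. It is therefore nearly invariant under about $1/\epsilon$ repetitions of the rotation they generate. If it also has low regret, the two parameters must be very close. A fair learner with low regret would thus estimate $\beta$ more accurately than its data allow.

## 6 Lower Bounds for Finite Action Spaces

**Theorem 4.**

(a) Let $d=3$, $k\ge4$ and $T\ge k^3$. There is a $k$-point-or-smaller choice set, with $\lambda$ at least an absolute constant, on which every ex ante fair algorithm has worst-case regret $\Omega(\sqrt{kT})$.

(b) Let $d\ge3$, $T\ge d^2$, $\epsilon\le1/20$, $\delta\le1/10$ and $k\ge1/\epsilon$. Every $(\epsilon,\delta)$-fair algorithm has worst-case regret
$$\Omega\left(\min\{T,\ \ln(1+\epsilon k)\sqrt{dT}/\epsilon\}\right).$$

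Part (a) matches the dependence on $k$ in Theorem 1. It holds because an unusual option that might be tied with a crowd cannot be explored more often than a member of the crowd. Part (b) matches Theorem 2 up to powers of $\ell$. It uses a chain whose links grow geometrically in size, so that a small tolerance cannot stop probability from spreading down it.

## 7 Appendix

### 7.1 Preliminaries

An *$s$-coin* is a $\pm1$ variable with mean $s$. To *round* $y\in[-1,1]$ is to draw a $y$-coin. The conditional law of a rounded observation is determined by its conditional mean.

We write $\|x\|_M^2=x^\top Mx$ and use four known facts. In the first two, $z_1,z_2,\dots$ are at most $T$ adaptively chosen vectors in the unit ball, and $V_n=I+\sum_{i\le n}z_iz_i^\top$.

- **(F1)** [1, Lemma 11] $\sum_n\|z_n\|^2_{V_{n-1}^{-1}}\le2d\ln(1+T)$.
- **(F2)** [1, Theorem 1] If the noise terms $\nu_i$ are conditionally centered and 1-sub-Gaussian, then with probability at least $1-\delta'$, for all $n$, $\|\sum_{i\le n}\nu_iz_i\|^2_{V_n^{-1}}\le d\ln(1+T)+2\ln(1/\delta')$.
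- **(F3)** [13, Theorem 4.1] A convex body whose uniform distribution has mean $0$ and covariance $I$ lies in the centered ball of radius $\sqrt{d(d+2)}$.
- **(F4)** For $s,s'\in[-1/2,1/2]$, the KL divergence between an $s$-coin and an $s'$-coin is at most $\frac43(s-s')^2$, by the chi-squared bound.

**Lemma 1.** In both the finite and infinite cases:

(a) If $\|v\|\le T$, then $\mu_t\{\Delta_v\le1\}\ge e^{-H}$. Hence $G_v\le e^{H+1-\Delta_v}$.

(b) If $\|v\|\le1$ and $\eta\in\{0,\dots,T\}$, then $\mathbb E_{G_{\eta v}}\Delta_v\le2(H+1)/(\eta+1)$.

(c) For any $v$ and $h>0$, let $S=\mathbb E_{\mu_t}[zz^\top\mid\Delta_v(z)\le h]$. Then $xx^\top\preceq\Gamma^2S$ for every $x\in C_t$ with $\Delta_v(x)\le h$.

*Proof.* (a) The finite case is immediate. For a convex body, shrink it toward a maximizer by the factor $1/(2T)$. The sphere is covered by $(3T)^d$ balls of radius $1/T$ centered on it, so each such ball has measure at least $(3T)^{-d}$.

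(b) We have $0\le\mathrm{KL}(G_{\eta v}\|\mu_t)\le H+1-\eta\,\mathbb E_{G_{\eta v}}\Delta_v$. For $\eta=0$, use $\Delta_v\le2$.

(c) In the finite case $S\succeq xx^\top/k$. A cap of a convex body is a convex body, so (F3) and Cauchy–Schwarz give $\langle a,x\rangle^2\le(1+d(d+2))\,a^\top Sa$ for every $a$.

On the sphere, write the cap as $\{z_1\ge1-h'\}$. If $h'\ge1$, it contains a hemisphere and $S\succeq I/(2d)$. Otherwise $S$ is diagonal and $S_{11}\ge1/d$. The polar angle has a nondecreasing density on the cap, so it exceeds half its maximum with probability at least $1/2$. When it does, $1-z_1^2\ge h'/2$. Hence $S_{jj}\ge h'/(4d)$ for $j>1$. Since $1-x_1^2\le2h'$, we get $\|x\|^2_{S^{-1}}\le9d\le\Gamma^2$. ∎

In the upper bounds we assume $\epsilon\ge1/T$. Otherwise uniform play meets every claim.

### 7.2 Proofs from Section 3

For a large absolute constant $C_0$, set
$$L=\left\lceil C_0\left(H+d\ln(3T)+\ln\tfrac1\delta\right)\right\rceil,\quad \kappa=\frac{\lambda}{2\sqrt d},\quad \rho=\frac1{100d},\quad \zeta=\frac{\epsilon}{800L},\quad m_t=\left\lfloor\frac{t-1}{17d}\right\rfloor.$$

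Let $\mathcal K=[-d^{-1/2},d^{-1/2}]^d$. For $\theta\in\mathcal K$, a *sample* is a vector $Y\in\{\pm d^{-1/2}\}^d$ with independent coordinates and mean $\theta$. A *query* at a point $z$ of the unit ball returns a $\langle\theta,z\rangle$-coin. One sample can answer one query, by rounding $\langle Y,z\rangle$.

The learner can produce both for $\theta=\kappa\beta$. To answer a query at $z$, it plays $z$ and rounds $\kappa y_t$. For samples, suppose it plays from a density $f\ge1/2$. Then
$$\frac{\lambda\,y_t\,(\Sigma_t^{-1}x_t)_i}{2f(x_t)}$$
lies in $[-1,1]$ and has conditional mean $\lambda\beta_i/2=\sqrt d\,\theta_i$. Rounding it and dividing by $\sqrt d$ gives coordinate $i$ of a sample. Every $d$ such rounds thus yield a fresh independent sample, even if $f$ is chosen adaptively.

We first give a subroutine that uses only samples and queries. We will analyze it for *every* $\theta\in\mathcal K$.

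**Procedure Core.** Keep streams $i=0,\dots,L$. Stream $i$ starts with its own sample $Y_i$ and collects query–answer pairs $(z,\xi)$. Summing over its pairs, put
$$V_i=I+\sum zz^\top,\qquad\hat\theta_i=V_i^{-1}\Big(Y_i+\sum\xi z\Big).$$
In round $t$:

1. If $m_t<2L$, or at least $m_t$ queries have been made, the round is *idle*. Output $p_t\equiv1$ and skip the remaining steps.
2. Let $b$ be the projection of $\hat\theta_0$ onto the unit ball in the norm $\|\cdot\|_{V_0}$. Put $\omega(x)=5\sqrt L\max_i\|x\|_{V_i^{-1}}$. Let $\eta$ be the largest integer in $[0,\sqrt{m_t}]$ such that
$$\eta\,\omega(x)\le\zeta\max\{1,\eta\Delta_b(x)\}\quad\text{for all }x\in C_t.\tag{1}$$
3. Let $A=\{x\in C_t:\eta\Delta_b(x)\le4L\}$ and $|w|_A=\eta\max_{x\in A}|\langle w,x\rangle|$. For $x\in A\cup\{0\}$ put
$$F_x(w)=\frac{e^{\eta\langle b+w,x\rangle}}{\int_Ae^{\eta\langle b+w,z\rangle}d\mu_t(z)}.$$
4. For $i\ge1$, let $w_i=\hat\theta_i-b$ if $|\hat\theta_i-b|_A\le\epsilon/100$, and $w_i=0$ otherwise. Put
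$$\hat F_x=\sum_{j=0}^L\frac1{j!}\nabla^jF_x(0)[w_1,\dots,w_j].$$
Set $q_t(x)=F_x(0)$ and $p_t(x)=\hat F_x$ on $A$, and set both to zero elsewhere. Output $p_t$.
5. With probability $\rho$, query a point $z\sim q_t$. File the result in a stream $i_t$ that maximizes $\max\{\|x\|_{V_i^{-1}}:x\in C_t,\ \eta\Delta_b(x)\le1\}$.

**Procedure ExactGibbs.** Choose one branch before round 1.

- *Learning branch, with probability $1-1/T$.* Run Core, obtaining $Y_0,\dots,Y_L$ from the initial idle rounds. In idle rounds, play uniformly. In other rounds, play the query point if there is one. If there is none, play from $(p_t-\rho q_t)/(1-\rho)$ and ignore the reward.
- *Repair branch, with probability $1/T$.* Use all rounds to produce samples. Play uniformly while $m_t<2L$, and afterwards from the density $f_t$ in (4) below.

In the learning branch, $\pi_t$ has density $p_t$. The next lemma shows that this branch is well defined.

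**Lemma 2.** In every non-idle round, surely, $|\hat F_x/F_x(0)-1|\le\epsilon/3$ for all $x\in A\cup\{0\}$. Also, $p_t$ is a probability density bounded by $e^L$.

*Proof.* For complex $w$ with $|w|_A\le1/2$,
$$\frac{|F_x(w)|}{F_x(0)}=\frac{|e^{\eta\langle w,x\rangle}|}{|\mathbb E_{q_t}e^{\eta\langle w,z\rangle}|}\le\frac{e^{1/2}}{2-e^{1/2}}\le5.$$
Apply Cauchy's estimate to $u\mapsto F_x(\sum_{i\le j}u_iv_i)$ on the polydisc $|u_i|\le1/(2j|v_i|_A)$. Since $j^j/j!\le e^j$, for all $v_1,\dots,v_j$ we get
$$\frac1{j!}\left|\nabla^jF_x(0)[v_1,\dots,v_j]\right|\le5F_x(0)\prod_{i\le j}2e|v_i|_A.\tag{2}$$
The first claim follows from $5\sum_{j\ge1}(2e\epsilon/100)^j\le\epsilon/3$.

Since $\int_AF_x(w)\,d\mu_t(x)=1$ identically in $w$, the terms with $j\ge1$ integrate to zero. Finally, Lemma 1(a) gives $q_t\le e^{H+1}$. ∎

Let $\mathcal G$ be the $\sigma$-field generated by $Y_0$, the answers in stream $0$, and the random bits that decide whether and where to query. By induction, the idle rounds, the query points, and $b,\eta,A,i_t,V_i$ are all $\mathcal G$-measurable. Moreover,
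$$\hat\theta_i-\theta=V_i^{-1}\Big(Y_i-\theta+\sum(\xi-\langle\theta,z\rangle)z\Big).\tag{3}$$
So, given $\mathcal G$, the estimates $\hat\theta_1,\dots,\hat\theta_L$ in any round are independent and have mean $\theta$.

**Lemma 3.** For each $\theta\in\mathcal K$ there is an event $\mathcal E\in\mathcal G$, of probability at least $1-e^{-4L}$, on which the following hold in every non-idle round. Write $G=G_{\eta\theta}$ and $Z=\int e^{\eta\langle\theta,z\rangle}d\mu_t$.

(a) $G\le e^{-3L}$ outside $A$.

(b) $\hat F_x\le(1+\epsilon)e^{\eta\langle\theta,x\rangle}/Z$ for $x\in A\cup\{0\}$. In particular, $p_t\le(1+\epsilon)G$.

(c) $\mathbb E[\hat F_x\mid\mathcal G]=(1+O(e^{-3L}))\,e^{\eta\langle\theta,x\rangle}/Z$ for $x\in A\cup\{0\}$.

*Proof.* By (3) and (F2), with probability at least $1-e^{-4L}$ we have $\|\hat\theta_i-\theta\|_{V_i}\le2+3\sqrt L\le5\sqrt L$ in all rounds. For $i\ge1$ this also holds conditionally on $\mathcal G$. Let $\mathcal E$ be this event for $i=0$.

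Projection does not increase the error, so on $\mathcal E$ we have $|\langle\theta-b,x\rangle|\le\omega(x)$. By (1), the vector $w=\theta-b$ satisfies $|w|_A\le\epsilon/200$.

(a) Compare $x\notin A$ with a maximizer of $\langle b,\cdot\rangle$. By (1),
$$\eta\Delta_\theta(x)\ge(1-\zeta)\eta\Delta_b(x)-\zeta\ge4L-1.$$
Now apply Lemma 1(a).

(b) We have $F_x(w)=e^{\eta\langle\theta,x\rangle}/(Z\,G(A))$, where $G(A)\ge1-e^{-3L}\ge1-\epsilon/100$. Also $F_x(0)\le e^{\epsilon/100}F_x(w)$. Combine these with Lemma 2.

(c) Given $\mathcal G$, step 4 truncates $w_i$ with probability at most $e^{-4L}$. Surely $|\hat\theta_i-b|_A\le2T^2$. Hence $\bar w_i=\mathbb E[w_i\mid\mathcal G]$ satisfies $|\bar w_i-w|_A\le2T^2e^{-4L}$.

By independence and multilinearity, $\mathbb E[\hat F_x\mid\mathcal G]$ is the sum in step 4 with $\bar w_i$ in place of $w_i$. Replace the $\bar w_i$ by $w$ one at a time. By (2), the total change is at most
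$$F_x(0)\,O(T^2e^{-4L})\sum_{j\ge1}j(0.06)^{j-1}=O(e^{-3L})F_x(0).$$
What remains is the Taylor polynomial of degree $L$ for $F_x(w)$. By (2), its remainder is at most $5F_x(0)\sum_{j>L}(0.03)^j\le e^{-3L}F_x(0)$. The expression for $F_x(w)$ in (b) completes the proof. ∎

Next we express the remaining unfairness as the mean of a statistic.

**Lemma 4.** Let $m=m_t\ge2L$. For each $x\in C_t$ there is a randomized statistic $B_t(x)$ of $8m$ samples, defined from $C_1,\dots,C_t$, with $|B_t(x)|\le e^L$. For every $\theta\in\mathcal K$, it satisfies
$$|\mathbb E_\theta B_t(x)|=O(e^{4H-3L}),\qquad \mathbb E_\theta p_t(x)+\mathbb E_\theta B_t(x)=\psi_{t,\theta}(\langle\theta,x\rangle),$$
where $\psi_{t,\theta}$ is nondecreasing and does not depend on $x$.

*Proof.* Simulate Core until it outputs $p_t$. This uses $L+1\le m$ initial samples and at most $m$ queries.

If round $t$ is idle in the simulation, put $\Phi(x)=1$. Otherwise draw $P\sim\mathrm{Poisson}(m)$, and turn $6m$ fresh samples into $s$-coins $\xi_i$, where $s=\langle\theta,x\rangle$. Put
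$$\phi(x)=\mathbf 1\{P\le6m\}\prod_{i\le P}\left(1+\frac{\eta\xi_i}m\right),\qquad\Phi(x)=\min\{e^L,\hat F_0\,\phi(x)\}.$$
Define $B_t(x)=\Phi(x)-p_t(x)$. Both terms lie in $[0,e^L]$.

The factors of $\phi$ are nonnegative, and $\hat F_0>0$. So $\Phi(x)$ is nondecreasing in each coin $\xi_i$, and it depends on $x$ only through these coins. Its mean is therefore a nondecreasing function of $s$, which we call $\psi_{t,\theta}$.

It remains to bound the mean of $B_t(x)$. Condition on $\mathcal G$, and suppose that $\mathcal E$ holds and the round is not idle. Summing over $P$ and using the Poisson tail bound gives
$$\mathbb E\phi(x)=e^{\eta s}\Pr[\mathrm{Poisson}(m+\eta s)\le6m]=(1+O(e^{-2m}))e^{\eta s}.$$
Since $(1+u)^4\le1+4u+11u^2$ for $|u|\le1$, and $\eta^2\le m$, we also have $\mathbb E\phi(x)^4\le e^{4\eta s+11}$.

The variables $\hat F_0$ and $\phi(x)$ are conditionally independent. By Lemma 3, their product has mean $(1+O(e^{-3L}))G(x)$ and fourth moment $O(G(x)^4)=O(e^{4H})$. Clipping at $e^L$ therefore changes its mean by $O(e^{4H-3L})$. Lemma 3 also gives $\mathbb Ep_t(x)=G(x)+O(e^{H-3L})$, whether or not $x\in A$.

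Idle rounds contribute nothing, and the complement of $\mathcal E$ contributes at most $e^Le^{-4L}$. ∎

**Lemma 5 (A small mean gives small values).** Let $B$ be a randomized statistic of $n$ samples with $|B|\le W$, and suppose $|\mathbb E_\theta B|\le\tau$ for all $\theta\in\mathcal K$. Let $N=2n+1$. There is a statistic $B'$ of $N$ samples with $\mathbb E_\theta B'=\mathbb E_\theta B$ for all $\theta\in\mathcal K$ and, on every outcome,
$$|B'|\le(N+1)^{d/2}\sqrt{W\tau}.$$

*Proof.* Parametrize $\mathcal K$ by the vector $p\in[0,1]^d$ of probabilities of a positive sign. Let $S_n\in\{0,\dots,n\}^d$ count the positive signs in the first $n$ samples. By sufficiency, $g_n=\mathbb E[B\mid S_n]$ and $g_N=\mathbb E[B\mid S_N]$ do not depend on $p$. Take $B'=g_N$.

Give $p$ the uniform prior, under which $S_n$ is uniform. Use the corresponding $L^2$ norms. The map $\mathcal B_ng(p)=\mathbb E_pg(S_n)$ is a bijection onto the polynomials of degree at most $n$ in each variable. Its adjoint is posterior expectation. For $d=1$ and $j\le n$,
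$$\mathcal B_n\mathcal B_n^*p^j=\mathbb E_p\frac{(S_n+1)\cdots(S_n+j)}{(n+2)\cdots(n+j+1)}.$$
This is a polynomial of degree $j$ with leading coefficient
$$\gamma_{n,j}=\prod_{i=1}^j\frac{n+1-i}{n+1+i}.$$
The operator is self-adjoint and preserves degrees. So the orthonormal Legendre polynomials $P_j$ on $[0,1]$ are its eigenfunctions, with eigenvalues $\gamma_{n,j}$, as in [7]. For general $d$, take products over coordinates. It follows that $\mathcal B_ng=\sum_jc_jP_j$ implies $\|g\|^2=\sum_jc_j^2/\gamma_{n,j}$.

Now $N+1=2(n+1)$, and $\left(\frac{1-u/2}{1+u/2}\right)^2\ge\frac{1-u}{1+u}$ for $u\in[0,1]$. Hence $\gamma_{N,j}^2\ge\gamma_{n,j}$. Write $\mathbb E_pB=\sum_jc_jP_j$. By Cauchy–Schwarz,
$$\|g_N\|^2=\sum_j\frac{c_j^2}{\gamma_{N,j}}\le\Big(\sum_jc_j^2\Big)^{1/2}\Big(\sum_j\frac{c_j^2}{\gamma_{n,j}}\Big)^{1/2}\le\tau\|g_n\|\le\tau W.$$
Each value of $S_N$ has probability $(N+1)^{-d}$, which gives the pointwise bound. ∎

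*Proof of Theorem 1.*

**The repair branch.** Let $m_t\ge2L$, and apply Lemma 5 to $B_t(x)$. The resulting statistic $B'_t(x)$ needs $16m_t+1\le\lfloor(t-1)/d\rfloor$ samples, which are available before round $t$. For large $C_0$, surely and for every $x$,
$$|B'_t(x)|\le T^{d/2}\,O(e^{2H-L})\le\frac1{4T^2}.$$
The repair branch plays from
$$f_t(x)=1+(T-1)\Big(B'_t(x)-\int B'_t\,d\mu_t\Big).\tag{4}$$
This integrates to one and satisfies $|f_t-1|\le1/(2T)$. In particular $f_t\ge1/2$, so the branch can keep producing samples.

**Ex ante fairness.** If $m_t<2L$, both branches play uniformly. Otherwise, with $\theta=\kappa\beta$, Lemma 4 shows that the unconditional density of $x_t$ is
$$\left(1-\tfrac1T\right)\mathbb E_\theta p_t(x)+\tfrac1T\,\mathbb E_\theta f_t(x)=\left(1-\tfrac1T\right)\psi_{t,\theta}(\kappa\langle\beta,x\rangle)+c_{t,\theta},$$
where $c_{t,\theta}$ does not depend on $x$. This is a nondecreasing function of $\langle\beta,x\rangle$.

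**Approximate fairness.** The repair branch is always within $\epsilon$ of uniform. In the learning branch, $\mathcal E$ has probability at least $1-\delta$. On $\mathcal E$, Lemma 3(b) puts $p_t$ within $\epsilon$ of the fair density $G_{\eta\kappa\beta}$ in every non-idle round.

**Regret.** The repair branch and the complement of $\mathcal E$ cost $O(1)$, and the initial idle rounds cost $O(dL)$. A later round is idle with probability at most
$$\Pr[\mathrm{Bin}(t-1,\rho)\ge m_t]\le\left(\frac{e\rho(t-1)}{m_t}\right)^{m_t}\le(0.7)^{2L}\le\frac1T.$$
On $\mathcal E$, Lemmas 1(b) and 3(b) bound the regret of a non-idle round by $4(H+1)/(\kappa(\eta+1))$.

Suppose $\eta+1\le\sqrt{m_t}$. Then some $x$ violates (1) at $\eta+1$, so $(\eta+1)\omega(x)>\zeta$ and $\omega(x)>\zeta\Delta_b(x)$. Since this $x$ satisfies (1) at $\eta$, it must have $\eta\Delta_b(x)\le1$.

We claim that $q_t$ covers every such point. Draw $z\sim q_t$ and an independent standard exponential $E$, and put $h=\min\{4L,\eta\Delta_b(z)+E\}$. Given $h$, the point $z$ is uniform on $\{\eta\Delta_b\le h\}$. Also $\Pr[h\ge1]\ge1/e$. Lemma 1(c) therefore gives $xx^\top\preceq e\Gamma^2\,\mathbb E_{q_t}[zz^\top]$ whenever $\eta\Delta_b(x)\le1$.

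By the choice of $i_t$, in every non-idle round,
$$\frac1{\eta+1}\le\frac1{\sqrt{m_t}}+\frac{5\sqrt{eL}\,\Gamma}{\zeta}\left(\mathbb E_{q_t}\|z\|^2_{V_{i_t}^{-1}}\right)^{1/2}.$$
Each such round makes a query with probability $\rho$. Applying (F1) to each stream,
$$\mathbb E\sum_t\mathbb E_{q_t}\|z\|^2_{V_{i_t}^{-1}}\le\frac{2d(L+1)\ln(1+T)}{\rho},$$
where the sum runs over non-idle rounds. Cauchy–Schwarz now gives $\mathbb E\sum_t1/(\eta+1)=O(\Gamma L^2d\sqrt{T\ln T}/\epsilon)$. Multiplying by $4(H+1)/\kappa$ proves the theorem. ∎

### 7.3 Proofs from Section 4

Decrease $\delta$ if necessary so that $\delta\le1/T$, and round all rewards. Set
$$J=\lceil\log_2T\rceil,\quad Q=\frac{4T^2(J+1)}\delta,\quad\Lambda=16\sqrt{\ln(48QT)},\quad s=\frac1{8\Lambda},$$
$$M=\sqrt{32(H+\ln Q)},\quad K=3M+H+\ln(150T).$$

**Procedure LayerGibbs.** Keep layers $j=1,\dots,J+1$. Summing over the pairs $(x,y)$ filed in layer $j$, put $U_j=I+\sum xx^\top$ and $b_j=U_j^{-1}\sum yx$. In round $t$:

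1. Start with $A_1=C_t$ and $j=1$. If $j=J$ or $\max_{A_j}\|x\|_{U_j^{-1}}>s2^{-j}$, stop, set $j_t=j$, and let $z_t$ attain this maximum. Otherwise put
$$A_{j+1}=\left\{x\in A_j:\langle b_j,x\rangle\ge\max_{A_j}\langle b_j,\cdot\rangle-K2^{-j}\right\}$$
and repeat with $j+1$.
2. Let $j(x)$ be the largest $j<j_t$ with $x\in A_j$. Let $\tilde r(x)$ be $\langle b_{j(x)},x\rangle$ clipped to $[-1,1]$. If $j_t=1$, take $\tilde r=0$. Define densities $q_\eta\propto e^{\eta\tilde r}$.
3. Let $\eta$ be the largest integer in $[0,2^{j_t-1})$ with $\eta\,\mathbb E_{q_\eta}\|x\|_{U_{J+1}^{-1}}\le\epsilon s$. Put $q=q_\eta$.
4. Let $c(x)$ be $\eta(\langle b_{J+1},x\rangle-\tilde r(x))$ clipped to $[-1/4,1/4]$. Define the density $p\propto qe^c$, and note that $p\ge q/2$.
5. With probability $\epsilon/4$, play $z_t$ and file the result in layer $j_t$. Otherwise toss a fair coin. On heads, play from $q$ and file in layer $J+1$. On tails, play from $2p-q$ and file nothing.

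Thus $\pi_t$ is a mixture of $p$ and a point mass of weight $\epsilon/4$ at $z_t$. Define the standardized errors
$$N_j(x)=\frac{|\langle b_j-\beta,x\rangle|}{\|x\|_{U_j^{-1}}},\qquad N(x)=\max_jN_j(x),$$
with $N_j(0)=0$.

**Lemma 6.** With probability at least $1-\delta$, in every round, $N\le M$ on $C_t$ and $\int e^{N^2/8}dG_{\eta\beta}\le Q$ for all integers $0\le\eta<T$.

*Proof.* Generate the rewards of different layers from independent random seeds. The rounds and points filed in layer $j$ depend only on the algorithm's random bits and on the seeds of lower layers. Given these, the rewards in layer $j$ are independent coins.

The ridge bias at $x$ is at most $\|x\|_{U_j^{-1}}$. By Hoeffding's lemma, $N_j(x)\le1+|X|$ for a centered 1-sub-Gaussian variable $X$. Hence $\mathbb Ee^{N_j(x)^2/8}\le e^{1/4}\sqrt2<2$.

The measures $G_{\eta\beta}$ are deterministic. Fubini's theorem and Markov's inequality, applied to the sum over $t,j,\eta$, give the second claim with failure probability at most $\delta/2$.

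For the first claim in the finite case, take a union bound over points, rounds and layers. In the infinite case, use instead a $1/2$-net of the unit sphere of $\|\cdot\|_{U_j^{-1}}$, with threshold $M/2$. The net has at most $5^d\le e^H$ points. Either way, the failure probability is at most $2T(J+1)/Q\le\delta/2$. ∎

*Proof of Theorem 2.* Work on the event of Lemma 6. Write $r(x)=\langle\beta,x\rangle$, let $r^*$ be its maximum on $C_t$, and put $G=G_{\eta\beta}$.

For $j<j_t$, the error of $b_j$ on $A_j$ is at most $M2^{-j}$. So a best option survives every elimination, and each point of $A_{j+1}$ has gap at most $(K+2M)2^{-j}$. In particular, $\Delta_\beta(z_t)\le2K/(\eta+1)$.

**Fairness.** If $\eta=0$ then $p=G$, so suppose $\eta\ge1$. Put $w_0=e^{\eta(\tilde r-r)}$ and $w=w_0e^c$. Then $q\propto w_0G$ and $p\propto wG$. Split $C_t$ into three parts.

- Let $X_1=\{2^{j(x)}<\eta\}$. Each such point was eliminated at layer $j(x)$. So both $r(x)$ and $\tilde r(x)$ are at most $r^*-(K-3M)/\eta$. By Lemma 1(a), both $G$ and $w_0G$ are at most $e/(150T)$ on $X_1$.
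- Let $X_2$ contain the remaining points with $N>\Lambda$. Outside $X_1$ we have $\eta|\tilde r-r|\le sN$. Hence $w_0\le e^N$ on $X_2$, and $\int_{X_2}e^NdG\le Qe^{-\Lambda^2/16}\le1/(48T)$.
- Let $X_3$ be the rest. There $\eta|\tilde r-r|\le1/8$.

The first two estimates give
$$\int_{X_1\cup X_2}(1+e^{1/4}w_0)\,dG\le\frac1{8T}.\tag{5}$$
So $\int w_0\,dG\le1.2$, and therefore $G\le2q$ on $X_3$. Clipping is a contraction, so on $X_3$,
$$|\ln w|=|c-\eta(r-\tilde r)|\le\min\left\{\tfrac12,\ \eta\Lambda\|x\|_{U_{J+1}^{-1}}\right\}.$$
There $|w-1|\le2|\ln w|$. By step 3 and (5),
$$\|p-G\|_{TV}\le\int|w-1|\,dG\le\frac1{8T}+4\Lambda\epsilon s\le\frac{5\epsilon}8.$$
The point mass adds at most $\epsilon/4$, so $\pi_t$ is within $\epsilon$ of $G$.

**Regret.** We have $\int w\,dG\ge3/8$, and $w\le e^{1/2}$ on $X_3$. Together with (5), Lemma 1(b) and the bound on $\Delta_\beta(z_t)$, this shows that round $t$ costs $O(K/(\eta+1))$.

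Either $\eta+1=2^{j_t-1}$, or the test in step 3 fails at $\eta+1$. Since $q_{\eta+1}\le e^2q_\eta$, the stopping rule in step 1 gives, surely,
$$\frac1{\eta+1}\le\frac2T+\frac2s\|z_t\|_{U_{j_t}^{-1}}+\frac{e^2}{\epsilon s}\,\mathbb E_q\|x\|_{U_{J+1}^{-1}}.$$
The two filing probabilities are $\epsilon/4$ and at least $3/8$. By (F1) and Cauchy–Schwarz, the expected sum over $t$ is
$$O\left(\frac1s\sqrt{\frac{TJd\ln T}{\epsilon}}+\frac{\sqrt{Td\ln T}}{\epsilon s}\right)=O\left(\frac{\ell^{3/2}\sqrt{dT}}\epsilon\right).$$
Finally, $K=O(H+\ell)$, and the failure event costs at most $2\delta T\le2$. ∎

### 7.4 Proofs from Section 5

Let $n=d-1$. On the ball or sphere, a distribution that is fair for a direction $u$ is invariant under every orthogonal map that fixes $u$.

**Lemma 7.** Let $u,u'$ be unit vectors at angle $\alpha\le\pi/2$. Suppose $\pi$ is within $\epsilon\le1/20$ of a distribution $\nu$ fair for $u$, and of a distribution $\nu'$ fair for $u'$. If $0<h\le1/320$ and $\pi\{\langle u,x\rangle\ge1-h\}\ge0.9$, then $\alpha\le144\epsilon\sqrt{h/n}$.

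*Proof.* Assume $\alpha>0$. Let $S$ and $S'$ reflect the plane of $u,u'$ across $u$ and $u'$ respectively, fixing its orthogonal complement. Then $O=S'S$ rotates this plane by $2\alpha$. Since $S\nu=\nu$ and $S'\nu'=\nu'$,
$$\|O\nu-\nu\|_{TV}\le2\|\nu-\nu'\|_{TV}\le4\epsilon.$$

Let $v\perp u$ be a unit vector in the plane, and put $w=\sqrt{20h/n}\le1/4$. By symmetry, the $\nu$-integral of $\langle v,x\rangle^2$ over the cap $\{\langle u,x\rangle\ge1-h\}$ is at most $2h/n$. By Markov's inequality, the set
$$E=\{\langle u,x\rangle\ge1-h,\ |\langle v,x\rangle|\le w\}$$
has $\nu(E)\ge0.9-\epsilon-0.1\ge3/4$. In the plane, its points have polar angle at most $2w$ in absolute value.

Let $m$ be the least integer with $2m\alpha>4w$. Then $2m\alpha\le4w+2\alpha<2\pi-4w$, so $O^mE$ is disjoint from $E$. Hence
$$\tfrac12\le\|O^m\nu-\nu\|_{TV}\le4m\epsilon.$$
Thus $m\ge1/(8\epsilon)>2$. Minimality gives $m\alpha\le2(m-1)\alpha\le4w$, and so $\alpha\le32\epsilon w$. ∎

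*Proof of Theorem 3.* For a small constant $c_0\le1/320$, put
$$h=c_0\min\left\{1,\frac{n^{3/2}}{\epsilon\sqrt T}\right\},\qquad a=\frac{230\epsilon\sqrt h}n.$$
Then $na^2\le133h\le1/2$. For $\sigma\in\{\pm1\}^n$, let $u_\sigma=(\sqrt{1-na^2},a\sigma)$, with coordinates numbered $0,\dots,n$. These vectors make pairwise angles at most $\pi/2$. Instance $\sigma$ has $\beta=u_\sigma/2$ and $\pm1$ rewards.

Suppose the regret is at most $hT/400$ on every such instance. Choose $t$ uniformly from $\{1,\dots,T\}$. Let $\hat\sigma$ be the first sign vector for whose instance $\pi_t$ is within $\epsilon$ of fair, or an arbitrary one if there is none.

We have $\mathbb E[1-\langle u_\sigma,x_t\rangle]\le h/200$. So the cap hypothesis of Lemma 7 fails with probability at most $1/20$. Let $D$ be the Hamming distance between $\sigma$ and $\hat\sigma$. With probability at least $0.85$, the lemma gives
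$$4a^2D=\|u_\sigma-u_{\hat\sigma}\|^2\le144^2\epsilon^2h/n,$$
so $D\le n/10$. Hence $\mathbb ED\le n/4$ on every instance.

Assouad's lemma says that $\mathbb ED$, averaged over $\sigma$, is at least $\frac n2(1-\overline{TV})$. Here $\overline{TV}$ is the average total variation distance between the runs on two instances that differ in one sign. Thus $\overline{TV}\ge1/2$. By the inequalities of Pinsker and Jensen, the corresponding average KL divergence is at least $1/2$.

On the other hand, flipping $\sigma_i$ changes the mean reward of $x$ by $a|x_i|$. Also,
$$\sum_{i\ge1}x_i^2\le4(1-\langle u_\sigma,x\rangle)+2na^2.$$
By (F4) and the chain rule, the average divergence is at most
$$\frac{4a^2}{3n}\left(\frac{hT}{50}+266hT\right)=O\left(\frac{\epsilon^2h^2T}{n^3}\right)=O(c_0^2).$$
For small $c_0$ this is a contradiction. Some instance therefore has regret above $hT/400$. ∎

### 7.5 Proofs from Section 6

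All rewards in this subsection are $\pm1$.

*Proof of Theorem 4(a).* Take $n=\lfloor k/4\rfloor$ distinct values $s\in[1/4,1/2]$. For each, include a *crowd* point $(0,0,s)$ and two *filler* points $(-1/2,\pm1/2,s)$. Add the point $o=(0,1/2,0)$. Each triple consists of vectors in the unit ball with determinant at least $1/8$ in absolute value. So $\lambda$ is at least an absolute constant.

Let $\beta^0=(1/2,0,0)$ and $\beta^1=(1/2,a,0)$, where $a=\frac18\sqrt{k/T}$.

Under $\beta^0$, the point $o$ is tied with the whole crowd. By ex ante fairness, it is played at most $T/(n+1)\le\min\{T/2,4T/k\}$ times in expectation. We may assume that the regret under $\beta^0$ is at most $\sqrt{kT}\le T/k$. Filler points have gap $1/4$, so they are played at most $4T/k$ times in expectation.

By (F4), the divergence from the run under $\beta^0$ to the run under $\beta^1$ is at most $\frac43\cdot\frac{a^2}4\cdot\frac{8T}k=\frac1{24}$. The total variation distance is therefore below $0.15$.

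Under $\beta^1$, the point $o$ is thus played at most $0.65T$ times in expectation. Every other point has gap at least $a/2$, so the regret is $\Omega(aT)=\Omega(\sqrt{kT})$. ∎

*Proof of Theorem 4(b).* Put
$$n=d-2,\quad a=\tfrac14\sqrt{n/T},\quad m=\left\lfloor\tfrac1{16\epsilon}\right\rfloor,\quad B=\lfloor\log_2(k/m)\rfloor,\quad g=\min\left\{2a,\tfrac1{2mB}\right\}.$$
Then $m\ge1/(32\epsilon)$ and $B\ge\max\{4,\log_2(1+\epsilon k)\}$. Number the coordinates $0,\dots,n+1$. The instances are $\beta_\sigma=(1/2,a\sigma,0)$ for $\sigma\in\{\pm1\}^n$.

Divide time into $n$ phases of length $\lfloor T/n\rfloor$, and offer $\{0\}$ in any leftover rounds. The choice set in phase $i$ has rows $j=1,\dots,mB$, grouped into $B$ consecutive blocks of $m$ rows. Row $j$ consists of $n_j=2^{\lfloor(j-1)/m\rfloor}$ points
$$-jg\,e_0+\tfrac{(-1)^j}2e_i+s\,e_{n+1},$$
with distinct values $s\in[0,1/2]$. There are at most $k$ points, and all mean rewards lie in $[-1/2,1/2]$.

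If $\sigma_i=1$, row $j+1$ is at least as good as row $j$ for every odd $j$. If $\sigma_i=-1$, the same holds for every even $j$.

Suppose $\pi$ is within $\epsilon$ of fair for both signs, and let $f_j=\pi(\text{row }j)/n_j$. For each parity, the pairs of rows are disjoint and $n_j\le n_{j+1}$. Each parity therefore contributes at most $2\epsilon$ to the sum
$$\sum_jn_j(f_j-f_{j+1})^+\le4\epsilon.$$
Telescoping over $m$ steps, and using $n_{j+m}=2n_j$, gives
$$\pi(\text{not last block})-\tfrac12\pi(\text{not first block})=\sum_{j\le m(B-1)}n_j(f_j-f_{j+m})\le4m\epsilon\le\tfrac14.$$
So the last block has probability at least $1/4$. Compare each of its rows with row 1 or row 2, whichever has the same parity. The gap is at least $(m(B-1)-1)g/2\ge mBg/6$. Hence $\pi$ has regret at least $mBg/24$.

Flipping $\sigma_i$ affects rewards only in phase $i$. By (F4), the two runs have divergence at most $\frac43a^2T/n=\frac1{12}$, and so total variation distance below $1/4$. Under any $\sigma$, with probability at least $1-2\delta-1/4\ge1/2$, every $\pi_t$ in phase $i$ is therefore within $\epsilon$ of fair for both signs. Summing over phases,
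$$R(T)=\Omega(TmBg)=\Omega\left(\min\left\{T,\ \frac{\ln(1+\epsilon k)}{\epsilon}\sqrt{dT}\right\}\right).$$
This completes the proof. ∎
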